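\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\la}{\lambda}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cMH}{\mathcal{MH}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\bal}{bal}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{deff}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}

\title{Generic minimal rank factorizations of polynomial matrices:\\ a short proof via null spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
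Let $d\ge 1$ and $0<r<\min\{m,n\}$. Dmytryshyn, Dopico and Van Dooren proved that the complex $m\times n$ polynomial matrices of degree at most $d$ and normal rank at most $r$ have $rd+1$ classes of generic factorizations $L(\la)R(\la)$. In each class both factors are minimal bases, the $r$ column degrees of $L(\la)$ differ by at most one, so do the $r$ row degrees of $R(\la)$, and corresponding degrees add up to $d$. We give a short proof of this theorem and of its relation to the generic complete eigenstructures. Instead of adjusting the degrees of the factors two at a time, we perturb a minimal basis of the right null space and project the matrix onto the solutions of the perturbed equations, which balances all the degrees at once. The proof rests on one density lemma, which we prove with a single determinant and Lagrange interpolation. The only results on polynomial matrices that we quote are Forney's classical properties of minimal bases. The theorem of Dmytryshyn and Dopico on generic eigenstructures of these matrices is obtained along the way.

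\medskip\noindent
\textit{Keywords:} polynomial matrix, factorization, genericity, dual minimal bases, complete eigenstructure, normal rank

\smallskip\noindent
\textit{AMS subject classifications:} 15A18, 15A22, 15A23, 15A54
\end{abstract}

\section{Introduction}\label{sec.intro}

A constant $m\times n$ matrix of rank at most $r$ is a product $LR$ with inner dimension $r$, so one formula parametrizes all such matrices. For polynomial matrices one must also decide how the degree is shared between the factors. Fix $d\ge1$ and $0<r<\min\{m,n\}$, and let $\CC[\la]^{m\times n}_{d,r}$ be the set of complex $m\times n$ polynomial matrices of degree at most $d$ and normal rank at most $r$. Dmytryshyn, Dopico and Van Dooren \cite{DDV} showed that, up to closure, $rd+1$ ways of sharing the degree suffice for this set. One chooses the sum $a\in\{0,\dots,rd\}$ of the row degrees of $R(\la)$, spreads it over the $r$ rows as evenly as possible, and gives each column of $L(\la)$ the complementary degree. They also showed that the factors can be taken to be minimal bases, and that the resulting $rd+1$ sets have the same closures as the generic orbits found by Dmytryshyn and Dopico \cite{DD}. The pencil case $d=1$ goes back to De Ter\'an, Dopico and Landsberg \cite{DDL}. The factorization theorem underlies a recent algorithm for fixed-rank approximation \cite{DDDG}.

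The goal of this paper is a simpler proof of these generic results, namely of \cite[Theorems 4.8, 4.11, 4.13 and 4.17]{DDV}. They are collected in Theorem \ref{thm.main}.

The proof in \cite{DDV}, which is the only one we know for general $d$, has several stages. Factorizations are first built from the Smith form and perturbed so that their degrees match exactly. The central stage \cite[Theorem 4.5]{DDV} then moves one unit of degree from one row of $R(\la)$ to another, by perturbing both factors and inserting a unimodular matrix that diverges as the perturbation vanishes. This move is iterated until the degrees are balanced. Next, a genericity theorem of Dopico and Van Dooren \cite{DV} is imported to make the factors minimal bases with balanced null spaces. Finally, the Index Sum Theorem gives the link with the orbits.

Our main observation is that the central stage is unnecessary, because \emph{the row space of $P(\la)$ is itself a null space}. It is the set of solutions of $N(\la)x(\la)=0$, where the rows of $N(\la)$ form a minimal basis of the right null space of $P(\la)$. If $N(\la)$ is replaced by a nearby generic matrix, the space of solutions gets balanced minimal indices. A dimension count shows that the equations for solutions of degree at most $d$ are linearly independent, so the rows of $P(\la)$ follow the perturbation continuously. Hence one density statement, applied to $N(\la)$ as well as to the factors, gives all the generic degree properties. We prove this statement in full, in Lemma \ref{lem.dense}. The Smith form, the iteration, the Index Sum Theorem and the results of \cite{DD,DV} are not used.

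Several ingredients have earlier sources. The maps $T_k$ of Section \ref{sec.generic} are the trimmed Sylvester matrices of \cite{DV}, and Lemmas \ref{lem.onto} and \ref{lem.dense} are in substance results of that paper, for which we supply short direct proofs. Our interpolation example plays a role that could also be played by the zigzag matrices of \cite{DDMV}. Steps 1 and 3 of the main proof are condensed forms of arguments in \cite[Theorems 4.1 and 4.11]{DDV}. Deforming one end of an exact sequence while the other is kept fixed is a familiar device for vector bundles \cite{Ballico}, and the geometric counterpart of Step 2 is Str{\o}mme's theorem that the Quot schemes of a trivial bundle on the projective line are irreducible \cite{Stromme}; see also \cite{LL}. Projecting onto the matrices with a prescribed null vector is used in nearness computations \cite{GNNP}. No result from these works is needed below.

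Section \ref{sec.prelim} fixes the notation and recalls Forney's theorem. Section \ref{sec.generic} proves the density lemma, and Section \ref{sec.main} states and proves the main theorem. Section \ref{sec.concl} contains our conclusions.

\section{Preliminaries}\label{sec.prelim}

From now on we usually omit the variable $\la$. The zero polynomial has degree $-\infty$. The $i$th row and $j$th column of $M$ are $M_{i*}$ and $M_{*j}$. The (normal) rank of a polynomial matrix is its rank over $\CC(\la)$, and its row space, its right null space $\cN_r(M)$ and its left null space $\cN_\ell(M)$ are taken over that field.

We write $\CC[\la]^{m\times n}_d$ for the vector space of $m\times n$ polynomial matrices of degree at most $d$. For a list $\rho=(\rho_1,\dots,\rho_p)$ of nonnegative integers, we put $|\rho|=\sum_i\rho_i$ and write $\CC[\la]^{p\times n}_\rho$ for the vector space of matrices $M$ with $\deg M_{i*}\le\rho_i$ for all $i$. For such an $M$, let $M_\rho$ be the constant matrix whose $i$th row is the coefficient of $\la^{\rho_i}$ in $M_{i*}$. Limits and closures refer to the Euclidean norm of the coefficients. The subset $\CC[\la]^{m\times n}_{d,r}$ of $\CC[\la]^{m\times n}_d$ is closed, since it is defined by the vanishing of the minors of order $r+1$.

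For integers $a\ge0$ and $q\ge1$, the \emph{balanced list} $\bal(a,q)$ is the unique nonincreasing list of $q$ integers that add up to $a$ and differ by at most one. It has $a\bmod q$ entries equal to $\lfloor a/q\rfloor+1$, and its other entries equal $\lfloor a/q\rfloor$.

A \emph{minimal basis} of a subspace $\mathcal V\subseteq\CC(\la)^n$ is a basis of polynomial vectors with the least possible sum of degrees. Up to order, these degrees depend only on $\mathcal V$, and they are called its \emph{minimal indices}. The right and left minimal indices of $M$ are those of $\cN_r(M)$ and $\cN_\ell(M)$. A wide (tall) matrix is called a minimal basis if its rows (columns) are a minimal basis of their span. We use the following classical facts.

\begin{theo}[Forney {\cite[Main Theorem, p.~495, and p.~503]{Forney}}]\label{thm.forney}
Let $M$ be a $p\times n$ polynomial matrix, $p<n$, whose rows are nonzero and have degrees $\rho=(\rho_1,\dots,\rho_p)$.
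\begin{itemize}
\item[\rm (i)] $M$ is a minimal basis if and only if $M_\rho$ and all the matrices $M(z)$, $z\in\CC$, have rank $p$.
\item[\rm (ii)] If $M$ is a minimal basis and $y=\sum_i c_iM_{i*}$ is a polynomial vector, with $c_i\in\CC(\la)$, then the $c_i$ are polynomials and $\deg y=\max_i(\deg c_i+\rho_i)$.
\item[\rm (iii)] If $M$ is a minimal basis, then its right minimal indices add up to $|\rho|$.
\end{itemize}
\end{theo}

By item (ii), if $\mathcal V$ has minimal indices $\varepsilon_1,\dots,\varepsilon_q$, then
\begin{equation}\label{eq.count}
\dim_\CC\{x\in\mathcal V: x \text{ is polynomial and } \deg x<k\}=\sum_{j=1}^q\max\{k-\varepsilon_j,0\}.
\end{equation}

Finally, a matrix $P=\sum_{i=0}^dP_i\la^i\in\CC[\la]^{m\times n}_d$ of rank $r$ has \emph{no finite or infinite eigenvalues} if $P_d$ and all the matrices $P(z)$, $z\in\CC$, have rank $r$. The complete eigenstructure of such a matrix consists only of its left and right minimal indices.

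\section{Generic minimal bases}\label{sec.generic}

In this section $p,q\ge1$, and $\rho$ is a list of $p$ nonnegative integers. For $M\in\CC[\la]^{p\times(p+q)}_\rho$ and $k\ge1$, consider the $\CC$-linear map
\[
T_k(M):\{x\in\CC[\la]^{p+q}:\deg x<k\}\longrightarrow\{y\in\CC[\la]^p:\deg y_i<k+\rho_i\text{ for all }i\},\qquad x\mapsto Mx .
\]
Its domain has dimension $(p+q)k$ and its target has dimension $pk+|\rho|$. In the monomial bases, its entries depend linearly on the coefficients of $M$.

\begin{lem}\label{lem.onto}
$T_k(M)$ is surjective if and only if $M$ is a minimal basis with row degrees exactly $\rho$ and all its right minimal indices are at most $k$.
\end{lem}

\begin{proof}
Suppose that $T_k(M)$ is surjective, and let $e_i$ be the $i$th unit vector. Evaluating a solution of $Mx=e_i$ at $z\in\CC$ shows that $e_i$ is in the range of $M(z)$. Taking the coefficient of $\la^{k-1}$ in a solution of $Mx=\la^{k-1+\rho_i}e_i$ shows that $e_i$ is in the range of $M_\rho$. So the row degrees are exactly $\rho$, and $M$ is a minimal basis by Theorem \ref{thm.forney}-(i).

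Now let $M$ be any minimal basis with row degrees $\rho$, and let $\varepsilon_1,\dots,\varepsilon_q$ be its right minimal indices. By Theorem \ref{thm.forney}-(iii), $T_k(M)$ is surjective exactly when its kernel has dimension $qk-|\rho|=\sum_j(k-\varepsilon_j)$. By \eqref{eq.count}, this holds exactly when $\varepsilon_j\le k$ for all $j$.
\end{proof}

\begin{deff}\label{def.generic}
A matrix in $\CC[\la]^{p\times(p+q)}_\rho$ is \emph{$\rho$-generic} if it is a minimal basis with row degrees exactly $\rho$ and with right minimal indices $\bal(|\rho|,q)$.
\end{deff}

\begin{lem}\label{lem.dense}
The $\rho$-generic matrices are dense in $\CC[\la]^{p\times(p+q)}_\rho$.
\end{lem}

\begin{proof}
Put $a=|\rho|$, $\varepsilon=\bal(a,q)$ and $k=\lfloor a/q\rfloor+1$, so that each $\varepsilon_j$ is $k-1$ or $k$. Let
\[
W=\left\{\begin{bmatrix}u\\ v\end{bmatrix}: u\in\CC[\la]^p,\ v\in\CC[\la]^q,\ \deg u<k,\ \deg v_j<\varepsilon_j\text{ for all }j\right\}.
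\]
This subspace of the domain of $T_k(M)$ has dimension $pk+a$, the same as the target. Let $\Delta(M)$ be the determinant of $T_k(M)|_W$ in the monomial bases. It is a polynomial in the coefficients of $M$.

Suppose that $\Delta(M)\ne0$. Then $T_k(M)$ is surjective, so by Lemma \ref{lem.onto} $M$ is a minimal basis with row degrees $\rho$ and right minimal indices at most $k$. These indices are at least $k-1$, because $W$ contains every vector of degree less than $k-1$ and $T_k(M)$ is injective on $W$. They add up to $a$, so $M$ is $\rho$-generic.

A nonzero polynomial is nonzero on a dense set, so it remains to find one $M$ with $\Delta(M)\ne0$. Partition a set of $a$ distinct complex numbers in two ways: into $X_1,\dots,X_p$ of sizes $\rho_1,\dots,\rho_p$, and into $Y_1,\dots,Y_q$ of sizes $\varepsilon_1,\dots,\varepsilon_q$. Empty parts are allowed. Take $M=[\,D\ \ E\,]$, where
\[
D=\diag\Big(\prod_{z\in X_1}(\la-z),\ \dots,\ \prod_{z\in X_p}(\la-z)\Big)
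\]
and $E_{ij}$ is the polynomial of degree less than $\rho_i$ that equals $1$ on $X_i\cap Y_j$ and $0$ on the rest of $X_i$. Suppose that a vector of $W$ satisfies $Du+Ev=0$. Evaluating the $i$th equation at $z\in X_i\cap Y_j$ gives $v_j(z)=0$. Thus $v_j$ vanishes at all $\varepsilon_j$ points of $Y_j$, and so $v_j=0$. Then $Du=0$, and $u=0$. Hence $\Delta(M)\ne0$.
\end{proof}

\section{Generic minimal rank factorizations in $\CC[\la]^{m\times n}_{d,r}$}\label{sec.main}

Throughout this section, $d\ge1$ and $0<r<\min\{m,n\}$. For $\rho\in\{0,\dots,d\}^r$, a \emph{$\rho$-factorization} of $P$ is an equality
\[
P=LR,\qquad L^T\in\CC[\la]^{r\times m}_{d-\rho},\quad R\in\CC[\la]^{r\times n}_{\rho},
\]
where $d-\rho=(d-\rho_1,\dots,d-\rho_r)$. It is \emph{exact} if $\deg L_{*i}=d-\rho_i$ and $\deg R_{i*}=\rho_i$ for all $i$. Every such product lies in $\CC[\la]^{m\times n}_{d,r}$ and depends continuously on $(L,R)$.

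\begin{deff}\label{def.sets}
Let $a\in\{0,\dots,rd\}$ and $\sigma=\bal(a,r)$, which belongs to $\{0,\dots,d\}^r$. We define the following subsets of $\CC[\la]^{m\times n}_{d,r}$.
\begin{itemize}
\item $\cF_a$: the matrices with a $\rho$-factorization for some $\rho$ with $|\rho|=a$.
\item $\cA_a$: those with an exact $\rho$-factorization for some $\rho$ with $|\rho|=a$.
\item $\cC_a$: those with a $\sigma$-factorization.
\item $\cB_a$: those with an exact $\sigma$-factorization.
\item $\cM_a$: those with an exact $\sigma$-factorization in which $L$ and $R$ are minimal bases.
\item $\cMH_a$: those with a $\sigma$-factorization in which $L^T$ is $(d-\sigma)$-generic and $R$ is $\sigma$-generic.
\item $\cO_a$: those of rank $r$, with no finite or infinite eigenvalues, with right minimal indices $\bal(a,n-r)$ and with left minimal indices $\bal(rd-a,m-r)$.
\end{itemize}
\end{deff}

The set $\cF_a$ is auxiliary. The next five are the sets $\cA^{m\times n}_{d,r,a},\dots,\cMH^{m\times n}_{d,r,a}$ of \cite{DDV}, and $\cO_a$ is the generic orbit $\cO(K_a)$ of \cite{DD,DDV}. By definition,
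\begin{equation}\label{eq.chain}
\cMH_a\subseteq\cM_a\subseteq\cB_a\subseteq\cA_a\cap\cC_a\qquad\text{and}\qquad\cA_a\cup\cC_a\subseteq\cF_a .
\end{equation}

\begin{theo}\label{thm.main}
Let $d\ge1$ and $0<r<\min\{m,n\}$. Then the following statements hold.
\begin{itemize}
\item[\rm (i)] For $a=0,\dots,rd$, we have $\cMH_a\subseteq\cO_a\subseteq\cA_a$ and
\[
\overline{\cMH_a}=\overline{\cM_a}=\overline{\cB_a}=\overline{\cC_a}=\overline{\cA_a}=\overline{\cO_a}.
\]
\item[\rm (ii)] $\displaystyle\CC[\la]^{m\times n}_{d,r}=\bigcup_{0\le a\le rd}\overline{\cB_a}$. More precisely, each $P\in\CC[\la]^{m\times n}_{d,r}$ belongs to $\overline{\cB_a}$, where $a$ is the sum of the right minimal indices of $P$.
\item[\rm (iii)] Each $\cO_a$ is nonempty, and $\cO_a\cap\overline{\cB_b}=\emptyset$ for $b\ne a$. Thus none of the $rd+1$ sets in {\rm (ii)} can be omitted.
\end{itemize}
\end{theo}

\begin{proof}
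\textit{Step 1. If $P\in\CC[\la]^{m\times n}_{d,r}$ and $a$ is the sum of its right minimal indices, then $a\le rd$ and $P\in\cF_a$.}

This is clear for $P=0$. Otherwise, let the rows of $R$ be a minimal basis of the row space of $P$, with degrees $\rho_1,\dots,\rho_s$, where $s\le r$. Theorem \ref{thm.forney}-(ii), applied to each row of $P$, gives $P=LR$ with $L$ polynomial and $\deg L_{*i}\le d-\rho_i$. No column of $L$ is zero, because $P$ has rank $s$, so $\rho_i\le d$. Since $\cN_r(R)=\cN_r(P)$, Theorem \ref{thm.forney}-(iii) gives $\sum_i\rho_i=a$. If $s<r$, append zero columns to $L$ and zero rows to $R$, and set $\rho_i=0$ for $i>s$.

\medskip
\textit{Step 2. $\cF_a\subseteq\overline{\cC_a}$.}

Let $P=LR$ be a $\rho$-factorization with $|\rho|=a$. By Lemma \ref{lem.dense} and continuity of the product, it suffices to treat the case where $R$ is a minimal basis with row degrees $\rho$. Arrange a minimal basis of $\cN_r(R)$ as the rows of an $(n-r)\times n$ matrix $N$, and let $\nu$ be its list of row degrees. Then $|\nu|=a$ by Theorem \ref{thm.forney}-(iii).

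The columns of $R^T$ are a minimal basis of the $r$-dimensional space $\cN_r(N)$. So the right minimal indices of $N$ are $\rho_1,\dots,\rho_r\le d$, and $S=T_{d+1}(N)$ is surjective by Lemma \ref{lem.onto}. The columns of $P^T$ lie in $\ker S$.

By Lemma \ref{lem.dense}, there are $\nu$-generic matrices $N_j\to N$. The matrices $S_j=T_{d+1}(N_j)$ converge to $S$, which has full row rank. Hence, for large $j$, the orthogonal projectors
\[
\Pi_j=I-S_j^*(S_jS_j^*)^{-1}S_j
\]
onto $\ker S_j$ are well defined, and they converge to the orthogonal projector onto $\ker S$. Applying $\Pi_j$ to each column of $P^T$ gives the columns of a matrix $P_j^T$ with
\[
\deg P_j\le d,\qquad N_jP_j^T=0,\qquad P_j\to P .
\]
Since $N_j$ is $\nu$-generic, $\cN_r(N_j)$ has minimal indices $\bal(a,r)=\sigma$. Arrange a minimal basis of this space as the rows of a matrix $R_j$ with row degrees $\sigma$. The rows of $P_j$ lie in the row space of $R_j$, so Theorem \ref{thm.forney}-(ii) gives a $\sigma$-factorization $P_j=L_jR_j$. Thus $P_j\in\cC_a$.

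\medskip
\textit{Step 3. $\cC_a\subseteq\overline{\cMH_a}$.}

Given a $\sigma$-factorization $LR$, apply Lemma \ref{lem.dense} to $L^T$ and to $R$.

\medskip
\textit{Step 4. $\cMH_a\subseteq\cO_a\subseteq\cA_a$.}

In any $\rho$-factorization $P=LR$ we have
\begin{equation}\label{eq.values}
P(z)=L(z)R(z)\quad(z\in\CC),\qquad P_d=\big((L^T)_{d-\rho}\big)^T R_\rho .
\end{equation}
For the factorization defining an element of $\cMH_a$, all the factors in \eqref{eq.values} have full rank $r$ by Theorem \ref{thm.forney}-(i). So $P$ has rank $r$ and no eigenvalues. Also $\cN_r(P)=\cN_r(R)$ and $\cN_\ell(P)=\cN_\ell(L)$, and $|d-\sigma|=rd-a$. Hence $P\in\cO_a$.

If $P\in\cO_a$, then Step 1 gives a $\rho$-factorization with $|\rho|=a$. As $P_d$ has rank $r$, so do both of its factors in \eqref{eq.values}, and therefore the factorization is exact.

\medskip
\textit{Proof of items {\rm (i)} and {\rm (ii)}.} By \eqref{eq.chain} and Step 4, each of the six sets in (i) contains $\cMH_a$ and is contained in $\cF_a$. By Steps 2 and 3, $\cF_a\subseteq\overline{\cMH_a}$. So all six have the closure $\overline{\cF_a}$, which proves (i). Item (ii) now follows from Step 1, because $\CC[\la]^{m\times n}_{d,r}$ is closed.

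\medskip
\textit{Proof of item {\rm (iii)}.} Since $0\in\cC_a\subseteq\overline{\cO_a}$, the set $\cO_a$ is nonempty. Put $k=rd$, and let $\tau(P)$ be the rank of the $\CC$-linear map $x\mapsto Px$ on polynomial vectors of degree less than $k$. If $P=LR\in\cB_b$, this map factors through $T_k(R)$, and the corresponding map for $P^T$ factors through $T_k(L^T)$. Hence
\[
\tau(P)\le rk+b,\qquad \tau(P^T)\le rk+rd-b .
\]
Upper bounds on rank persist in the limit, so these inequalities hold on $\overline{\cB_b}$. If $P\in\cO_a$, its left and right minimal indices are at most $k$, and \eqref{eq.count} gives $\tau(P)=rk+a$ and $\tau(P^T)=rk+rd-a$. Thus $P\in\cO_a\cap\overline{\cB_b}$ forces $a=b$.
\end{proof}

The next example shows the mechanism of Step 2 on the matrix of \cite[Example 4.6]{DDV}.

\begin{example}\label{ex.step2}
Let $m=n=3$ and $d=r=a=2$, and consider
\[
P_\epsilon=\begin{bmatrix}\la^2&0&-\epsilon\la\\ 1&\la^2+\epsilon\la&1\\ 0&\la^2&1\end{bmatrix},\qquad
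N_\epsilon=\begin{bmatrix}-\epsilon\la&1&-\la^2\end{bmatrix},
\]
which satisfy $N_\epsilon P_\epsilon^T=0$. For $\epsilon=0$, the right minimal indices of $N_\epsilon$ are $2$ and $0$. For $\epsilon\ne0$ they are $1$ and $1$, and expressing the rows of $P_\epsilon$ in a minimal basis of $\cN_r(N_\epsilon)$ gives the balanced factorization
\[
P_\epsilon=\begin{bmatrix}0&\la\\ 1+\la/\epsilon&-1/\epsilon\\ \la/\epsilon&-1/\epsilon\end{bmatrix}
\begin{bmatrix}1&\epsilon\la&0\\ \la&0&-\epsilon\end{bmatrix}.
\]
The left factor diverges as $\epsilon\to0$, while $N_\epsilon$ and $P_\epsilon$ converge. Step 2 takes limits only of the latter two, and so it never has to control the factors.
\end{example}

\begin{rem}[Generic complete eigenstructures]\label{rem.DD}
Theorem \ref{thm.main} contains \cite[Theorem 3.2]{DD}. Indeed, the $rd+1$ eigenstructures defining the sets $\cO_a$ are realizable, the closures $\overline{\cO_a}$ cover $\CC[\la]^{m\times n}_{d,r}$, and $\overline{\cO_b}\cap\cO_a=\emptyset$ for $a\ne b$. Moreover, matrices with the same complete eigenstructure have the same rank and the same right minimal indices, so by item (ii) the closure of the orbit of any $P\in\CC[\la]^{m\times n}_{d,r}$ lies in a single $\overline{\cO_a}$. The proof in \cite{DD} goes through companion linearizations and orbit closures of pencils, neither of which is needed here.
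\end{rem}

\section{Conclusions}\label{sec.concl}

For $d\ge1$ and $0<r<\min\{m,n\}$, we have derived the generic factorizations and the generic eigenstructures of $\CC[\la]^{m\times n}_{d,r}$ from Forney's theorem and one density lemma. The row space, the column space and the two null spaces are all generically balanced for the same reason: each is the null space of a polynomial matrix that can be perturbed freely. The argument concerns the generic theorem only, and it does not replace the study in \cite[Section 3]{DDV} of factorizations of individual matrices over arbitrary fields. It would be interesting to know whether it adapts to symmetric or skew-symmetric polynomial matrices, where the left and right null spaces cannot be moved independently.

\end{document}
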